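# Pareto Covers: Approximate Pareto Sets of Degree-Independent Size for Timing-Driven Routing Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A timing-driven router trades wirelength against sink delays, and the critical sinks are often unknown when candidate trees are generated. A net with $n$ pins therefore has $n$ objectives, and the standard bound on an approximate Pareto set is exponential in $n$. We remove the dependence on $n$ for rectilinear Steiner trees in the obstacle-free plane, with delay measured by path length. For all $\varepsilon,\delta\in(0,1/2]$, every net has a set of $2^{O((\varepsilon\delta)^{-2}\log(1/\varepsilon))}$ trees such that any routing tree is matched by one of them, within a factor $1+\varepsilon$ in wirelength and within a factor $1+\delta$ at every sink simultaneously. For sufficiently small $\varepsilon$ and $\delta$, we prove that this exponent is optimal up to a constant factor, including the logarithm. For fixed $\varepsilon$ and $\delta$, a randomized algorithm computes such a set in $n^{1+o(1)}$ time. A constant number of candidates per net, generated without any timing information, thus serves all timing constraints up to these factors.**

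## I. Introduction

A routing tree should use little wire and reach its sinks early. These goals conflict. Chen, Yao, and Yin [1] therefore propose to compute a Pareto set for each net, from which a global router such as [2] can select. Their objectives are wirelength and maximum path length. Their method, PatLabor, uses lookup tables for nets with at most nine pins, and they give an $O(\sqrt{n/\log n})$-approximation for general degree $n$. The number of topologies per table entry roughly triples with each added pin. This raises a basic question about the approach: *how many candidate trees does a net need?*

**Why one objective per sink?** The maximum path length treats all sinks alike. In a circuit, each sink has its own deadline, which depends on the trees chosen for other nets. A candidate set that is generated once must be good for every deadline vector that may arise later. It must therefore approximate the Pareto frontier of $n$ objectives: the wirelength and the $n-1$ sink delays. We call such a set a *Pareto cover*, and we determine its worst-case size.

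### A. Our Contributions

All results concern the rectilinear plane without obstacles. Delay means path length, except in Remark 1. Let $1+\varepsilon$ and $1+\delta$ be the factors allowed in wirelength and delay, and put
$$\Lambda=\frac{\log(1/\varepsilon)}{(\varepsilon\delta)^2}.$$

- Every net has a Pareto cover of $2^{O(\Lambda)}$ trees, whatever its degree and coordinates. The main tool is a synchronization lemma: a little extra wire makes the signal reach all parts of a tree inside a small cell at almost the same time. (Section III-A)
- For $\varepsilon,\delta\le10^{-4}$, some nets need $2^{\Omega(\Lambda)}$ trees. With one accuracy parameter, the worst-case size is thus $2^{\Theta(\varepsilon^{-4}\log(1/\varepsilon))}$. (Section III-B)
- A randomized algorithm computes a cover of $2^{O(\Lambda)}$ trees in $n^{1+o(1)}$ time for fixed accuracy. For $\varepsilon=\delta$, its dependence on $\varepsilon$ is polynomial in the optimal worst-case output size. (Section IV)
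- Restricting all nets of a design to their covers costs at most $1+\varepsilon$ in total wirelength and $1+\delta$ in critical path delay. The existence result extends to the wire usage of a bounded number of regions. For smoothed nets of large degree, one tree suffices with high probability. (Section V)

These results are theoretical. The constants are too large for direct use, and we report no experiments.

### B. Comparisons with Related Work

**Approximate Pareto sets.** Papadimitriou and Yannakakis [3] obtain approximate Pareto sets by rounding each objective separately; see also the survey [4]. Their bound is exponential in the number of objectives, which here is $n$. Our bound uses the geometric dependence between the objectives. We know of no earlier degree-independent bound for this problem.

**Shallow-light trees.** The constructions in [5]–[8] return one tree for each value of a trade-off parameter. Their wirelength factors grow without bound as the delay factor tends to one. Zhu [9] gives a factor of two in both wirelength and radius for trees without Steiner points, and asks whether a set of trees can do better. Our upper bound uses Steiner points, so it does not settle that question. Our lower bound holds in both models.

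**Optimization for given timing data.** Approximation algorithms are known for a given stretch bound in Euclidean space [10], a given length bound in planar graphs [11], [12], and given delay weights in general metrics [13], [14]. These algorithms receive the timing requirement as input. A cover has to be fixed before the requirement is known.

**Borrowed techniques.** Lemma 1 combines the breakpoint construction of [5], [7], [8] with a strip argument in the style of Few [15]. The counting in Lemma 3 follows the classical entropy bound for Lipschitz functions [16]. Section IV uses Arora's dissection and patching [17], which [1] mentions as a possible route to better ratios, and standard trimming of dynamic programs [18]. The main new ingredients are the synchronization lemma and the lower-bound construction.

## II. Preliminaries

**Notations.** We write $\|\cdot\|$ for the $l_1$ norm, and logarithms have base two. Constants hidden by $O$ and $\Omega$ are absolute. Running times count arithmetic operations. Table I lists the recurring symbols.

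TABLE I. Recurring Symbols.

| Symbol | Meaning |
|---|---|
| $n$ | Number of pins |
| $w(T)$ | Wirelength of $T$ |
| $d_T(p)$ | Length of the path in $T$ from the source to $p$ |
| $W$ | Length of a minimum spanning tree of the pins |
| $b=(b_p)$ | A deadline for each sink |
| $\Lambda$ | $(\varepsilon\delta)^{-2}\log(1/\varepsilon)$ |

**Problem formulation.** A net consists of a source at the origin and $n-1$ sinks elsewhere in the plane. A *routing tree* is a finite tree whose vertices are placed in the plane and include the pins. Each edge is drawn as a shortest rectilinear path. Steiner points may lie anywhere, including off the Hanan grid. A *point of $T$* is a vertex or an interior point of an edge. A tree *meets* $b$ if $d_T(p)\le b_p$ for every sink $p$.

A *network* is defined in the same way, with a connected graph in place of the tree. Its shortest-path tree has the same delays and no more wire, so it suffices to construct networks. Edges may cross or overlap without being joined. Joining them and taking a shortest-path tree increases no objective, so this convention does not affect our size bounds.

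**Definition 1 (Pareto cover):** A tree $T'$ *covers* $T$ if
$$w(T')\le(1+\varepsilon)\,w(T)\quad\text{and}\quad d_{T'}(p)\le(1+\delta)\,d_T(p)\ \text{ for every sink }p.$$
A set of routing trees is an *$(\varepsilon,\delta)$-cover* if every routing tree of the net is covered by one of its members.

**Known facts.** Every routing tree satisfies $w(T)\ge W/2$ and $d_T(p)\ge\|p\|$. A minimum spanning tree can be computed in $O(n\log n)$ time [19]. From it and the star at the source, the algorithm of [6] computes in linear time a tree $T_0$ with
$$w(T_0)\le(1+2/\delta)W\le 3W/\delta,\qquad d_{T_0}(p)\le(1+\delta)\|p\|\ \text{ for all }p. \tag{1}$$

## III. Analysis of Pareto Covers

### A. A degree-independent upper bound

**Theorem 1:** *For all $\varepsilon,\delta\in(0,1/2]$, every net has an $(\varepsilon,\delta)$-cover of $2^{O(\Lambda)}$ trees.*

We may assume $\varepsilon\le1/8$ and aim for a wirelength factor $1+O(\varepsilon)$, since dividing $\varepsilon$ by a constant changes $\Lambda$ by a constant factor.

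The proof has two parts. Sinks close to the source can all be made fast at negligible cost. For the other sinks, only $2^{O(\Lambda)}$ deadline vectors need to be considered.

**Lemma 1:** *Let $T$ be a routing tree and $R>0$. By adding wire of length $O(R+\sqrt{R\,w(T)/\delta})$, we can give every sink $p$ with $\|p\|\le R$ a delay of at most $(1+\delta)\|p\|$. If $T$ has $v$ vertices, the resulting shortest-path tree can be computed in $O(v\log v)$ time.*

*Proof:* Divide these sinks into groups. If $a$ is the largest remaining norm, the next group consists of the remaining sinks with norm in $(a/2,a]$.

Fix a closed tour around $T$ of length $2w(T)$, and scan one group in order of first visit. Mark its first sink. Then mark each sink whose distance along the tour from the previous marked sink exceeds $\delta a/4$. This marks $k\le1+8w(T)/(\delta a)$ sinks.

Add a comb consisting of the segment $[-a,a]\times\{0\}$ and the teeth $\{ia/\lceil\sqrt k\rceil\}\times[-a,a]$ for integers $|i|\le\lceil\sqrt k\rceil$. Join each marked sink horizontally to the nearest tooth in the direction of the $y$-axis. The added length is $O(a\sqrt k)=O(a+\sqrt{a\,w(T)/\delta})$.

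Each marked sink $q$ now has delay $\|q\|$. Any other sink $p$ of the group is within tree distance $\delta a/4$ of a marked sink $q$. Its delay is at most
$$\|q\|+\delta a/4\le\|p\|+\delta a/2\le(1+\delta)\|p\|.$$
The value $a$ at least halves between groups, so the added lengths sum to the stated bound. The network has $O(v)$ edges, and sorting and Dijkstra's algorithm give the running time. □

**Cells.** Fix a number $U\ge W$, which will be an estimate of the wirelength. Put
$$\rho=\varepsilon^2\delta U,\qquad N=2\lceil 2/(\varepsilon\delta)\rceil,\qquad B_j=[-2^j\rho,2^j\rho]^2 .$$
The *cells of level $j$* are closed squares of side $2^j\rho/N$. Those of level $0$ tile $B_0$, and those of level $j\ge1$ tile the closure of $B_j\setminus B_{j-1}$. A cell $Q$ of side $s_Q$ has *tolerance* $\Delta_Q=s_Q/\varepsilon$. At level $j$ we have $\Delta_Q\le\delta2^j\rho/4$. The cells have three properties.

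- **(C1)** Each level has at most $4N^2$ cells. Touching cells differ by at most one level, so each cell touches $O(1)$ others.
- **(C2)** Cells $Q,Q'$ whose levels differ by at least two are at distance at least $\max\{\Delta_Q,\Delta_{Q'}\}$. Indeed, if $j$ is the higher level, the distance is at least $2^j\rho/4$.
- **(C3)** If $p\in Q$ and $\|p\|>2\rho$, then $2\Delta_Q\le\delta\|p\|$. Indeed, $Q$ has some level $j\ge1$, so $\|p\|\ge2^{j-1}\rho$.

A tree can pass through one cell many times, with very different delays. The next lemma removes these differences in all cells at once.

**Lemma 2 (Synchronization):** *Every routing tree $T$ can be extended to a network $G$ by adding wire of length at most $12\varepsilon\,w(T)$, so that each cell $Q$ met by $T$ has a number $\tau(Q)\ge0$ with*
$$\tau(Q)\le d_G(y)\le\tau(Q)+\Delta_Q\quad\text{for every point }y\text{ of }T\text{ in }Q. \tag{2}$$

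*Proof:* Start with $G=T$, and call the finitely many cells met by $T$ *unsettled*. Repeat the following round until none remains.

1. Among the points of $T$ in unsettled cells, choose a point $x$ with minimum $d_G(x)$. Let $Q$ be an unsettled cell containing it, and set $\tau(Q)=d_G(x)$.
2. While some point $y$ of $T$ in $Q$ has $d_G(y)>\tau(Q)+\Delta_Q$, add an edge from $x$ to $y$. Its length is at most $2s_Q$. Call $y$ a *target* of $Q$.
3. Declare $Q$ settled.

A path from the source that uses a newly added edge first reaches $x$ or $y$ without it, and so has length at least $\tau(Q)$. Any distance decreased in this round therefore remains at least $\tau(Q)$. It follows that $\tau$ is nondecreasing from round to round, and that the lower bound in (2) is never destroyed. Step 2 gives the upper bound.

It remains to bound the added wire. Let $y$ be a target of $Q$, and let $y'$ be a later target of $Q'$, where possibly $Q'=Q$. Write $D$ for their distance in $T$. Just before $y'$ receives its edge,
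$$\tau(Q')+\Delta_{Q'}<d_G(y')\le\tau(Q)+2s_Q+D .$$
Since $\tau(Q)\le\tau(Q')$, we get $D>\Delta_{Q'}-2\varepsilon\Delta_Q$. If the levels differ by at most one, then $\Delta_Q\le2\Delta_{Q'}$, and hence $D>\Delta_{Q'}/2$. Otherwise (C2) applies. In both cases,
$$D\ge(\Delta_Q+\Delta_{Q'})/6 .$$

Thus the open balls in $T$ of radius $\Delta_Q/6$ around the targets are disjoint. Each contains wire of length at least $\Delta_Q/6$, because its target has $d_T(y)>\Delta_Q$. Summing over the targets gives $\sum\Delta_Q\le6w(T)$. The tolerances are bounded away from zero, so the process terminates. The added length is at most $\sum2\varepsilon\Delta_Q\le12\varepsilon\,w(T)$. □

After synchronization, a constant number of bits per cell describes all delays.

**Lemma 3:** *For each $U\ge W$, we can compute in $2^{O(\Lambda)}n$ time a list $\mathcal B_U$ of $2^{O(\Lambda)}$ deadline vectors with the following property. For every tree $T$ with $w(T)\le U$, there is $b\in\mathcal B_U$ such that*

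1. *$b$ is met by the network $G$ that Lemma 2 builds from $T$, and*
2. *$b_p\le(1+\delta)d_T(p)$ for every sink with $\|p\|>2\rho$.*

*Proof:* We first show that $T$ meets $O(\Lambda)$ cells. By (C1), the levels $j\le\lceil\log(1/\varepsilon)\rceil$ contain $O(N^2\log(1/\varepsilon))=O(\Lambda)$ cells in total. Cells of higher level have side at least $s=\varepsilon\delta U/N$. Cut a tour around $T$ into $\lceil2U/s\rceil=O(N^2)$ arcs of length at most $s$. Each arc meets $O(1)$ of these cells, which proves the claim.

For each cell met by $T$, let $f(Q)=\lfloor\tau(Q)/\Delta_Q\rfloor$. Fix in advance a cell $Q_p$ containing each sink $p$, and define
$$b_p=(f(Q_p)+2)\,\Delta_{Q_p}.$$
By (2) and $d_G\le d_T$, we have $d_G(p)\le b_p\le d_T(p)+2\Delta_{Q_p}$. With (C3), this gives both properties.

We now count the possible functions $f$. Call two cells *linked* if some point of $T$ lies in both. Since $T$ is connected and the cells are closed, the cells met by $T$ form a connected graph under this relation. Some walk of $O(\Lambda)$ steps therefore visits all of them. We start it at a fixed cell containing the source, where $f=0$.

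For linked cells $Q,Q'$, inequality (2) gives
$$f(Q)\Delta_Q-\Delta_{Q'}\le\tau(Q')<(f(Q)+2)\Delta_Q .$$
This interval has length at most $5\Delta_{Q'}$, so $f(Q)$ leaves at most six values for $f(Q')$. Each step of the walk is thus described by one of $O(1)$ touching cells and one of six values.

Enumerate all $2^{O(\Lambda)}$ descriptions. Discard those that are inconsistent, assign a negative value, or miss some $Q_p$. The vectors $b$ defined by the others form $\mathcal B_U$. □

*Proof of Theorem 1:* Let $U$ range over the values $2^iW$ with $0\le i\le\lceil\log(3/\delta)\rceil$. For each $b\in\mathcal B_U$ that is met by some tree of length at most $3U$, choose a shortest tree $T_b$ meeting $b$. It exists by compactness, since trees with fewer than $2n$ vertices suffice. Apply Lemma 1 to $T_b$ with $R=2\rho$. The added length is
$$O(\rho+\sqrt{\rho U/\delta})=O(\varepsilon U).$$
The resulting trees and $T_0$ form a set of size $2^{O(\Lambda)}$.

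Consider any routing tree $T$. If $w(T)\ge3W/\delta$, then $T_0$ covers it by (1). Otherwise one of our values satisfies $w(T)\le U\le2w(T)$. Take $b$ from Lemma 3. Then $w(T_b)\le(1+12\varepsilon)w(T)\le3U$, so the tree built from $T_b$ has length $(1+O(\varepsilon))w(T)$. Its delay at $p$ is at most $(1+\delta)d_T(p)$, by Lemma 3 if $\|p\|>2\rho$ and by Lemma 1 otherwise. □

### B. A matching lower bound

The logarithm in Theorem 1 counts the distance scales at which a tree can meet every cell. We now show that a constant fraction of these scales can carry independent choices.

**Theorem 2:** *For all $\varepsilon,\delta\in(0,10^{-4}]$, there is a net with $O(\Lambda/\varepsilon)$ pins on which every $(\varepsilon,\delta)$-cover has $2^{\Omega(\Lambda)}$ trees.*

The net has many *free pins*, each almost midway between a slow wire and a fast wire. Attaching a free pin to the fast wire costs one additional unit. We must show that no tree can make many free pins fast at a much lower price.

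**Blocks.** Let $M$ be the largest power of four with $M\le1/(1100\varepsilon)$, and let $q=\lfloor1/(105\delta)\rfloor$. For each power of two $t$ with $\sqrt M\le t\le M$, put
$$u=8t,\qquad X=M+3ut+2u\le41t^2 .$$
A *block of type $t$* is a translate of $[0,X]\times[0,4u]$. In local coordinates it contains the following (Figure 1).

- The *fast wire* is its bottom side.
- The *slow wire* starts at $(u+M,0)$ and rises to row $3$. It runs between $x=u+M$ and $x=u$ along rows $3,5,\dots,2u-1$, alternately leftward and rightward, and rises two units after each run. It arrives at $(u,2u+1)$ and continues rightward to $x=M+3ut$.
- The *free pins* are $z_i=(M+3ui,\,u+1)$ for $1\le i\le t$.

For $1\le i\le u$, the slow wire has exactly one point in row $2i$. This point has $x=u+M$ for odd $i$ and $x=u$ for even $i$.

```
row 2u+1     ┌───────────────────────────────     slow wire
             └─────┐
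row u+1      ┌─────┘      z1      z2  ...  zt     free pins
             └─────┐
row 0    ──────────┴───────────────────────────   fast wire
```
Fig. 1. A block, with most turns of the slow wire omitted.

**The net.** For each $t$, form a band of type-$t$ blocks with $qM$ rows and $qM/t$ columns. Stack the bands upward from the origin in increasing order of $t$, with their left sides on the $y$-axis. Let $\Gamma$ be the tree formed by these left sides and all fast and slow wires. The pins are all integer points of $\Gamma$ and all free pins.

Each band has $q^2M^2$ free pins, so their total number is
$$K=q^2M^2\left(1+\tfrac12\log M\right)=\Theta(\Lambda).$$
Let $t_z$ be the type of the block containing a free pin $z$. Band $t$ has width at most $41qMt$, and its top is at height at most $64qMt$. Hence
$$\delta\|z\|\le105\,\delta qMt_z\le t_zM. \tag{3}$$

Let $w_0=w(\Gamma)+\sum_z8t_z$ be the length obtained by attaching every free pin vertically to its slow wire. In a block, the fast wire contributes at most $41tM$, the slow wire $49tM$, the left side $32tM$, and the attachments $8tM$. Therefore
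$$w_0\le130MK, \tag{4}$$
and the net has $O(MK)=O(\Lambda/\varepsilon)$ pins.

**Lemma 4:** *For every routing tree $T$ of this net and every set $F$ of free pins,*
$$w(T)+\sum_{z\in F}\frac{d_T(z)-\|z\|}{2t_zM}\ \ge\ w_0+|F|. \tag{5}$$

*Proof:* We first reduce to the integer grid. Choose $\xi$ uniformly in $[0,1)$, and move each vertex $(x,y)$ to $(\lfloor x+\xi\rfloor,\lfloor y+\xi\rfloor)$. This fixes the pins and preserves the expected length of each edge. For some $\xi$, the left side of (5) therefore does not increase. Draw the edges on the grid and take a shortest-path tree of their union. We may thus assume that $T$ is a subgraph of the unit grid.

Call a vertex of $T$ *extra* if it is not on $\Gamma$. A tree has one edge fewer than it has vertices, so $w(T)-w(\Gamma)$ is the number of extra vertices.

Consider one block. The closed balls of radius $u$ around its free pins are disjoint and lie in its interior. Each contains just one point of $\Gamma$, at distance $u$ directly above its center. For each free pin $z$ and each $a\in\{0,\dots,u-1\}$, call the grid points at distance $a$ from $z$ a *shell*. The path from the source to $z$ meets all shells of $z$, so each of the $tu$ shells contains an extra vertex.

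Let $tu+\sigma$ be the number of extra vertices in the interior of the block. Then $\sigma\ge0$, and $w(T)\ge w_0+\sum_{\text{blocks}}\sigma$. It suffices to prove the following claim, because the terms of the sum in (5) are nonnegative.

*Claim: all but at most $\sigma$ free pins of the block satisfy $d_T(z)\ge\|z\|+2tM$.*

This is trivial for $\sigma\ge t$, so assume $\sigma<t$. At most $\sigma$ balls contain more than $u$ extra vertices. Let $z$ be the center of any other ball. There is no extra vertex at distance exactly $u$ from $z$, so the path from the source to $z$ passes through the point $y$ of the slow wire above $z$. Let $\pi$ be the part of the source-to-$y$ path that starts at its last vertex on the block boundary. Let $\nu$ be the number of extra vertices of $\pi$ in the interior of the block.

Both ends of $\pi$ are at distance at least $u$ from every free pin of the block. Among the shells of one free pin that $\pi$ meets, all but possibly the innermost therefore contain at least two vertices of $\pi$. A shell with $c$ vertices of $\pi$ contributes at least $c-1$ to $\sigma$, which is at least $c/2$ when $c\ge2$. An extra vertex outside the shells contributes one. Hence $\sigma\ge(\nu-t)/2$, and so $\nu<3t$.

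Reaching $y$ from the left, right, or top side of the block requires at least $u-1\ge3t$ extra vertices. Thus $\pi$ starts in row $0$. Let $v_i$ be its first vertex in row $2i$, for $1\le i\le u$. These vertices occur in order, and fewer than $3t$ of them are extra. At least $t$ of the $4t$ pairs $(v_{2i-1},v_{2i})$ therefore have both vertices on the slow wire. Between the vertices of such a pair, $\pi$ moves $M$ units to the left.

The path to $z$ thus takes at least $tM$ leftward steps. Since $z$ lies in the positive quadrant, its length is at least $\|z\|+2tM$. □

*Proof of Theorem 2:* For each set $A$ of $\lfloor K/8\rfloor$ free pins, extend $\Gamma$ to a tree $T_A$. Attach the pins in $A$ vertically to their fast wires, and the other free pins to their slow wires. Then $w(T_A)=w_0+|A|$, and $d_{T_A}(z)=\|z\|$ for all $z\in A$.

Suppose that $T$ covers some $T_A$. By (4),
$$w(T)\le(1+\varepsilon)(w_0+K/8)\le w_0+K/8+131\varepsilon MK\le w_0+K/4 .$$
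Let $F$ be the set of free pins with $d_T(z)\le(1+\delta)\|z\|$. By (3), each term of the sum in (5) is at most $1/2$. Hence $w(T)\ge w_0+|F|/2$, and so $|F|\le K/2$.

The tree $T$ covers $T_{A'}$ only if $A'\subseteq F$. This holds for at most a $2^{-\lfloor K/8\rfloor}$ fraction of the sets $A'$. Every cover therefore has at least $2^{\lfloor K/8\rfloor}=2^{\Omega(\Lambda)}$ trees. □

The trees $T_A$ have no Steiner points, so the bound also holds for spanning trees. Letting one parameter tend to zero shows that both relaxations are needed: with the other fixed at $10^{-4}$ or less, no degree-independent bound holds for exact wirelength or for exact delays.

## IV. An Algorithm for Pareto Covers

**Theorem 3:** *For $\varepsilon,\delta\in(0,1/2]$, a randomized algorithm outputs $2^{O(\Lambda)}$ trees that form an $(\varepsilon,\delta)$-cover with probability at least $0.99$. Its running time is*
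$$2^{O((\varepsilon\delta)^{-2}\log(1/(\varepsilon\delta)))}\cdot n^{1+o(1)} .$$
*A deterministic version has $n^{3+o(1)}$ in place of $n^{1+o(1)}$.*

The only step of Theorem 1 that still needs an algorithm is the choice of $T_b$. Since Lemma 1 handles the sinks near the source, we can afford a delay error that is a small fraction of the entire wirelength. This is why Arora's method [17] applies.

**Lemma 5:** *Given deadlines $b$, a number $V\ge W$, and $\theta\in(0,1/2]$, a randomized algorithm runs in $n(\theta^{-1}\log n)^{O(1/\theta)}$ time and either fails or returns a tree with length $O(V)$ and delays at most $b_p+O(\theta V)$. If a tree $T^*$ with $w(T^*)\le V$ meets $b$, then with probability at least $1/2$ the algorithm returns a tree of length at most $w(T^*)+O(\theta V)$.*

The next two subsections prove this lemma.

### A. Trees with few crossings

**Rounding.** Replace each $b_p$ by $\min\{b_p,V\}$, and scale so that $V=\lceil n/\theta\rceil$. Round the deadlines up to integers and the pins to the nearest integer points. Reconnecting the true pins at the end costs at most $n\le\theta V$.

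We may assume that $T^*$ has fewer than $2n$ vertices. Round them too, and draw its edges on the unit grid. This gives a connected grid subgraph $G\subseteq[-V,V]^2$ with length at most $w(T^*)+4n\le3V$ and delays at most $b_p+4n$.

**Dissection.** Let $L$ be the power of two in $(2V,4V]$. Choose $a,a'$ independently and uniformly from $\{0,\dots,L-1\}$. The root *box* consists of $2L\times2L$ grid points with lower-left point $(-V-a,-V-a')$. Halve the boxes recursively, alternately between two columns and between two rows, until single points remain. The depth is $H=2\log(2L)$.

The grid edges between two sibling boxes form a *cut*. All cuts along one line have the same number of edges, a power of two. For a fixed line and a power of two $\ell$, this number is at least $\ell$ with probability at most $2/\ell$. This event depends only on the shift perpendicular to the line.

Let $k=\lceil1/\theta\rceil$, and let $m$ be the least power of two with $m\ge H/\theta$. Number the edges of a cut $0,\dots,\ell-1$. Its *portals* are the last edge and the edges whose numbers are multiples of $\max\{1,\ell/m\}$. A subgraph is *light* if it uses at most $k+2$ edges of each cut, all of them portals.

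**Lemma 6:** *With probability at least $1/2$, there is a light tree on the rounded pins with length at most $w(T^*)+O(\theta V)$ and delays at most $b_p+O(\theta V)$.*

*Proof:* Let $I$ be an interval of consecutive edges of a cut, at least one of which is in the current graph. To *patch* $I$, delete its edges from the graph and insert its first edge. Then, on each side of the cut, join the endpoints of all edges of $I$ by a straight path.

The length grows by at most $2(|I|-1)$, which we call the *cost* of the patch. Each distance also grows by at most this cost. Indeed, the part of a path from its first deleted edge to its last can be replaced by at most $2(|I|-1)+1$ edges.

To choose the intervals, consider a line crossed by $c$ edges of the original graph $G$. Start with these edges as singleton *members*. Process the dyadic intervals along the line, aligned with the root box, in order of increasing size. Whenever an interval contains more than $k$ members, *merge* them by replacing them with that interval. There are at most $c/k$ merges, and they do not depend on the perpendicular shift.

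For a cut of size $\ell$, take the members inside it after all sizes up to $\ell$ have been processed. There are at most $k$. Enlarge each member smaller than $\ell/m$ to the dyadic interval of that size containing it, and remove duplicates. The resulting intervals are disjoint, begin at portals, and contain all edges of $G$ in the cut.

Patch these intervals, treating the cuts from the root downward. Paths added for earlier cuts can run only along the border of the current box. They can therefore use only the first and last edges of its cut. Later patches do not alter this cut. The final graph is thus light.

A merged interval $I$ is patched only if the cuts on its line have size at least $|I|$. Its expected cost is at most $2|I|\cdot2/|I|=4$. Any other patch costs at most $2\ell/m$, which we charge to an edge of $G$ inside it. The expected charge to one edge is at most $\sum_\ell(2/\ell)(2\ell/m)\le4H/m$. The expected total cost is therefore at most
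$$(4/k+4H/m)\,w(G)\le24\theta V .$$
By Markov's inequality, the cost is at most $48\theta V$ with probability at least $1/2$. A shortest-path tree of the final graph is then as required. □

### B. The dynamic program

*Proof of Lemma 5:* Each side of a box lies along one earlier cut or on the outer boundary. A light tree crosses it at most $k+2$ times. On a side with $\ell$ points, the crossings occur at multiples of $\max\{1,\ell/m\}$ or at the last position.

A *partial solution* of a box is a grid forest in the box that contains all its pins, together with incident boundary edges that obey these restrictions. Each boundary edge is directed inward or outward. Each component has exactly one *entry*, which is an incoming edge or the source. The *interface* records the directed boundary edges and the entry that feeds each outgoing edge. The *length* counts the edges inside the box.

A partial solution also has two kinds of *labels*.

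- Each outgoing edge is labeled by its distance from its entry.
- Each entry is labeled by the maximum of $\operatorname{dist}(\text{entry},p)+V-b_p$ over the sinks $p$ of its component, or by $-\infty$ if there are none.

All finite labels are nonnegative integers of size $O(L^2)$.

Partial solutions of sibling boxes can be combined if they agree on the cut, create no cycle, and obey the boundary restrictions of the parent. These conditions and the new interface depend only on the two interfaces. The new labels are obtained from the old labels and nonnegative constants by sums and maxima. The new length is the sum of the two lengths and the number of cut edges used.

Let $\beta=1+\theta/H$. Divide the label values into the classes $\{-\infty\}$, $\{0\}$, and $[\beta^i,\beta^{i+1})$ for $i\ge0$. For a single grid point, store all partial solutions. For a larger box, combine all compatible pairs from its children. Keep one shortest solution for each interface and each vector of label classes.

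Let $T^\circ$ be the tree of Lemma 6, directed away from the source. Its restriction to any box is a partial solution. By induction, a box at height $h$ stores a solution with the same interface, no greater length, and labels at most $\beta^h$ times as large. The induction holds because sums and maxima preserve a common factor, and passing to the stored representative costs one factor $\beta$.

At the root, the source label of $T^\circ$ is at most $V+O(\theta V)$, and $\beta^H\le e^\theta$. For a suitable absolute constant $C$, consider the stored root solutions with no boundary edges, length at most $CV$, and source label at most $(1+C\theta)V$. Return a shortest one, and fail if there is none. The label bound gives $d(p)\le b_p+C\theta V$ for every sink. Whenever $T^\circ$ exists, a tree is returned and its length is at most $w(T^\circ)$.

An interface has $O(k)$ edges, each with $O(m)$ possible positions, and a label has $O(H^2/\theta)$ classes. Each table therefore has $(\theta^{-1}\log n)^{O(1/\theta)}$ entries, stored with pointers to their children. At most $n(H+1)$ boxes contain pins. Pin-free boxes of equal dimensions share one table, so only $O(H)$ further tables are needed. The returned tree has $O(n/\theta)$ edges and is recovered in $O(nH/\theta)$ time. □

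### C. Assembling the cover

*Proof of Theorem 3:* Follow the proof of Theorem 1, but obtain $T_b$ from Lemma 5 with $V=3U$ and $\theta=(\varepsilon\delta)^2$. Repeat each call $O(\Lambda)$ times and keep the shortest tree returned. By a union bound, with probability at least $0.99$ the length guarantee holds for all of the $2^{O(\Lambda)}$ feasible pairs $(U,b)$.

The additional error in length and in each delay is $O(\theta U)=O(\delta\rho)$. This is $O(\varepsilon U)$, and it is $O(\delta\|p\|)$ for sinks with $\|p\|>2\rho$. Lemma 1 treats the other sinks as before. Dividing $\varepsilon$ and $\delta$ by a constant gives an $(\varepsilon,\delta)$-cover.

The running time is $2^{O(\Lambda)}n(\theta^{-1}\log n)^{O(1/\theta)}$. For $x\ge1$, comparing $\log n$ with $x^3$ gives
$$(\log n)^x\le x^{3x}+2^{(\log n)^{1/3}\log\log n},$$
which yields the stated bound. Trying all $L^2=O(n^2/\theta^2)$ shifts makes the algorithm deterministic. □

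## V. Consequences for Timing-Driven Routing

### A. Objectives chosen after the candidates

**Corollary 1:** *Fix an $(\varepsilon,\varepsilon)$-cover for each net of a design. For any choice of routing trees, there is a choice from the covers that increases $\Phi$ by a factor of at most $1+\varepsilon$, simultaneously for all nondecreasing functions $\Phi$ of the wirelengths and sink delays that satisfy $\Phi(\lambda x)\le\lambda\Phi(x)$ for $\lambda\ge1$.*

*Proof:* Replace each tree by one that covers it. Every argument of $\Phi$ grows by a factor of at most $1+\varepsilon$. □

Examples include total wirelength, nonnegative weighted sums of wirelength and delays, and critical path delay with fixed nonnegative gate delays. With $(\varepsilon,\delta)$-covers, the same replacement costs $1+\varepsilon$ in wirelength and $1+\delta$ on every timing path.

For many nets, finding the best selection remains a separate problem. For one net, evaluating $\Phi$ on the cover gives an approximation scheme. In particular, Theorem 3 gives a $(1+\varepsilon)$-approximation of the two-objective frontier studied in [1].

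### B. Congestion

Congestion is one of the extensions proposed in [1]. Partition the plane into $g$ rectilinear regions, and let $w_i(T)$ be the length of the wire of $T$ drawn in region $i$.

**Corollary 2:** *For $\varepsilon,\delta\in(0,1/2]$, every net has a set of $2^{O(\Lambda+g\log(1/\varepsilon))}$ trees such that each routing tree $T$ is covered by a member $T'$ that also satisfies*
$$\sum_{i=1}^g\max\{0,\,w_i(T')-w_i(T)\}\le\varepsilon\,w(T).$$

*Proof:* If $w(T)\ge3W/(\varepsilon\delta)$, take $T'=T_0$. For the other trees, extend the range of $U$ in Theorem 1 to this bound.

Define the *usage vector* of a tree by its coordinates $\lfloor g\,w_i/(\varepsilon U)\rfloor$. For trees of length at most $3U$, these are nonnegative integers with sum at most $3g/\varepsilon$. There are $2^{O(g\log(1/\varepsilon))}$ such vectors. For each $b\in\mathcal B_U$ and each usage vector, choose a tree of length at most $3U$ that meets $b$ and has this vector, if one exists. Apply Lemma 1 to it with $R=2\rho$.

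Given $T$, take $U$ and $b$ as in Theorem 1, and take the usage vector of a shortest-path tree of its synchronized network. Synchronization increases the regional usages by at most $12\varepsilon w(T)$ in total. Passing to the chosen tree adds at most $\varepsilon U$, and Lemma 1 adds $O(\varepsilon U)$. These bounds also control the wirelength, and the delays are bounded as before. Rescaling $\varepsilon$ completes the proof. □

Thus $O((\varepsilon\delta)^{-2})$ regions can be included without changing the order of the exponent. This corollary is an existence statement only.

### C. Smoothed nets

In the $\kappa$-smoothed model of [1], all pin coordinates are independent and have density at most $\kappa$ on $[0,1]$.

**Corollary 3:** *Let $\varepsilon,\delta\in(0,1/2]$. There is an absolute constant $C$ such that a $\kappa$-smoothed net with $n\ge C\kappa^2/(\varepsilon^4\delta^2)$ pins has an $(\varepsilon,\delta)$-cover consisting of one tree, with probability $1-e^{-\Omega(n)}$.*

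*Proof:* Use a square grid of spacing $s=1/(\kappa\sqrt n)$. A pin falls in a given square with probability at most $1/n$. Each of the first $\lfloor n/2\rfloor$ pins therefore occupies a new square with conditional probability at least $1/2$. By a Chernoff bound, at least $n/8$ squares are occupied with probability $1-e^{-\Omega(n)}$.

A tree of length $w$ meets $O(1+w/s)$ squares. A minimum Steiner tree then has length $w=\Omega(\sqrt n/\kappa)=\Omega(\sqrt C/(\varepsilon^2\delta))$. Translate the source to the origin and apply Lemma 1 with $R=2$. For large $C$, the added length $O(1+\sqrt{w/\delta})$ is at most $\varepsilon w$. Every sink now has delay at most $(1+\delta)\|p\|$, so this tree covers all others. □

**Remark 1:** Theorem 1 does not extend to Elmore delay, even with an ideal driver and wires of zero capacitance. Place $h$ unit-load sinks at $(1,0)$, where $4$ divides $h$. The delay of a sink is now $\sum_e|e|C_e$ over the edges of its path, where $C_e$ is the number of sinks below $e$. By the Cauchy–Schwarz inequality, the delays sum to $\sum_e|e|C_e^2\ge h^2/w(T)$.

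For any set $A$ of $h/4$ sinks, two separate wires give length $2$, delay $h/4$ on $A$, and delay $3h/4$ elsewhere. Suppose that a tree matches one of these within a factor $1.05$ in all objectives. Let $F$ be its set of sinks with delay at most $1.05h/4$. Then $h^2/2.1\le1.05h(3h/4-|F|/2)$, so $|F|\le3h/5$. This tree can serve only sets $A\subseteq F$. At least $(5/3)^{h/4}$ trees are therefore needed.

## VI. Conclusion

For path-length delay in the obstacle-free rectilinear plane, the number of candidate trees that a net needs is bounded in terms of the accuracy alone. For small $\varepsilon$ and $\delta$, its worst-case value is $2^{\Theta((\varepsilon\delta)^{-2}\log(1/\varepsilon))}$, and a cover of this size can be computed in almost linear time for fixed accuracy.

The lower bound applies to explicit lists, and its hard instances consist of independent local choices. It remains open whether every net has a cover whose trees are assembled from $\operatorname{poly}(1/\varepsilon,1/\delta)$ shared fragments. Such a representation would be a natural input for a global router.
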